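# A Short Convergence Proof for an Inertial Projection and Contraction Method for Pseudomonotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Thong's weak convergence theorem for the inertial projection and contraction method with an Armijo-type line search. The assumptions are those of the original theorem. A solution exists; the mapping is pseudomonotone, is uniformly continuous on bounded sets, and has a weakly sequentially lower semicontinuous norm on the feasible set; and the inertial factor $\theta$ and relaxation factor $\gamma$ satisfy $0<\gamma<2(1-\theta)^2/(1-\theta+2\theta^2)$. After a linear change of variables the method is Fejér monotone, and the bound on $\gamma$ says that one $2\times2$ matrix is positive definite. For Lipschitz continuous, strongly pseudomonotone mappings, the same estimate gives $R$-linear convergence throughout this parameter range. An example shows that the bound on $\gamma$ cannot be increased in either result.

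**Keywords** Variational inequality, pseudomonotone mapping, projection and contraction method, inertia, Fejér monotonicity, linear convergence

**MR(2010) Subject Classification** 47H09, 47J20, 47J25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F:H\to H$ is continuous. The variational inequality problem asks for a point $p\in C$ with

$$\langle Fp,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its solutions form a set $\mathrm{Sol}(C,F)$. For any $t>0$, they are the fixed points of $x\mapsto P_C(x-tFx)$, where $P_C$ is the metric projection.

Iterating this map can fail even for monotone Lipschitz mappings. Korpelevich's extragradient method [9] corrects the iteration with a second projection onto $C$. The projection and contraction method of He [7] and Sun [14] uses instead a relaxed projection onto a half-space, and Dong et al. [3] added inertia to it. Thong [15] then replaced monotonicity by pseudomonotonicity, and Lipschitz continuity by uniform continuity on bounded sets. His main result [15, Theorem 3.7] gives weak convergence under Conditions 1–3 of Section 3, provided that the inertial factor $\theta\in[0,1)$ and the relaxation factor $\gamma$ satisfy

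$$0<\gamma<\gamma_*(\theta):=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.\tag{1.2}$$

The proof in [15] has two long parts. The first follows Alvarez and Attouch [1]. It shows that an expression of the form

$$\|s_n-p\|^2-\theta\|s_{n-1}-p\|^2+\mathrm{const}\cdot\|s_n-s_{n-1}\|^2$$

is nonincreasing along the iterates $s_n$. Because of the negative term, one must then prove a lower bound for this expression, and use a lemma on second-order recursive inequalities to show that $\|s_n-p\|$ converges. The most economical version of this argument that we know is due to Maulén, Fierro and Peypouquet [10, Lemma 2 and Theorem 4]. It allows variable parameters and yields (1.2) for constant ones, but it still needs both additional steps. So do the recent analyses [2, 11].

The second part identifies the weak cluster points. It separates the cases of vanishing and nonvanishing stepsizes. It then follows Vuong [16] in constructing a sequence of tolerances, a further subsequence and a sequence of perturbed test points.

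We prove the same theorem, with the same parameter range, by a shorter route.

- The energy we use is a squared distance in $H\times H$. Expanding it once gives all the required information about the inertial iteration (Lemma 3.4). No lower-bound argument or recursive lemma is needed.
- One auxiliary projection, with stepsize one backtracking level above the accepted one, treats large and small stepsizes together.
- Pseudomonotonicity is applied on one fixed ball, which replaces the construction with tolerances and subsequences (Lemma 3.5).

Several ingredients have earlier sources. The shifted sequence $s_n+\frac{\theta}{1-\theta}(s_n-s_{n-1})$ is a known device for the heavy-ball method in convex minimization; see Ghadimi, Feyzmahdavian and Johansson [5]. The half-space estimates are those of [7, 14]. Lemma 3.5 combines Minty's segment argument [12] with a perturbation of the test point, an idea found in [6, 16]. The last step of the convergence proof is Opial's argument [13]. Our contribution is the simplified proof, and in particular the two-square energy estimate on the whole range (1.2). Every step is proved below.

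Section 2 contains two projection inequalities, and Section 3 proves the main theorem. Section 4 derives a linear rate under (1.2) for Lipschitz continuous, strongly pseudomonotone mappings. Section 5 shows that $\gamma_*(\theta)$ cannot be increased, and Section 6 concludes.

## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Besides elementary properties of weak convergence, we use two standard facts: $P_C$ is nonexpansive, and for $v\in H$ and $y\in C$,

$$y=P_Cv\iff\langle v-y,y-x\rangle\ge0,\quad\forall x\in C.\tag{2.1}$$

**Definition 2.1** *The mapping $F$ is pseudomonotone on $D\subset H$ if*

$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0,\quad\forall x,y\in D.$$

*It is $\kappa$-strongly pseudomonotone on $D$, where $\kappa>0$, if the conclusion can be strengthened to $\langle Fy,y-x\rangle\ge\kappa\|y-x\|^2$.*

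For $w\in H$ and $t>0$, put $y(w,t):=P_C(w-tFw)$. Both parts of the next lemma are classical; for the second, see Gafni and Bertsekas [4].

**Lemma 2.2** *Let $y=y(w,t)$. Then*

$$t\langle Fy,y-x\rangle\le\langle w-y-t(Fw-Fy),\,y-x\rangle,\quad\forall x\in C,\tag{2.2}$$

$$\|w-y(w,\lambda t)\|\le\lambda\|w-y\|,\quad\forall\lambda\ge1.\tag{2.3}$$

*Proof* Inequality (2.2) is a rearrangement of (2.1) with $v=w-tFw$. By (2.1), $y$ is also the projection of $y+\lambda(w-tFw-y)$. This point differs from $w-\lambda tFw$ by $(\lambda-1)(w-y)$. Hence $\|y(w,\lambda t)-y\|\le(\lambda-1)\|w-y\|$, and (2.3) follows. □

## 3 Weak Convergence Analysis

The hypotheses and the method are those of [15].

**Condition 1** $\mathrm{Sol}(C,F)\ne\emptyset$.

**Condition 2** $F$ is pseudomonotone on $H$, and

$$\{z_k\}\subset C,\ z_k\rightharpoonup z\ \Longrightarrow\ \|Fz\|\le\liminf_{k\to\infty}\|Fz_k\|.\tag{3.1}$$

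**Condition 3** $F$ is uniformly continuous on every bounded subset of $H$.

**Algorithm 3.1**

**Initialization:** Fix $\rho>0$, $l,\mu\in(0,1)$, $\theta\in[0,1)$, $\gamma\in(0,2)$ and $s_0,s_1\in H$. For $n\ge1$, carry out the following steps.

**Step 1** Put $w_n=s_n+\theta(s_n-s_{n-1})$. Let $\tau_n$ be the first of the trial stepsizes $t=\rho,\rho l,\rho l^2,\dots$ that passes the test

$$t\|Fw_n-Fy(w_n,t)\|\le\mu\|w_n-y(w_n,t)\|,\tag{3.2}$$

and put $y_n=y(w_n,\tau_n)$.

**Step 2** Put

$$d_n=w_n-y_n-\tau_n(Fw_n-Fy_n),\qquad s_{n+1}=w_n-\gamma\eta_nd_n,$$

where $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise.

**Remark 3.2** In the statement of the algorithm in [15], the norm on the right of (3.2) is squared. This is a misprint. The proofs there use (3.2), and the squared test rejects every stepsize when $C=H$, $F$ is the identity and $0<\|w_n\|<1/\mu$. We have also omitted the stopping test. Every infinite sequence produced with that test is still produced by Algorithm 3.1.

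**Lemma 3.3** *For continuous $F$, the line search in Step 1 terminates.*

*Proof* Write $w=w_n$, and suppose that every trial stepsize $t$ fails. Then $y(w,\rho)\ne w$, and (2.3) gives

$$0<\frac{\mu}{\rho}\|w-y(w,\rho)\|\le\frac{\mu}{t}\|w-y(w,t)\|<\|Fw-Fy(w,t)\|.$$

As $t\to0$, we have $y(w,t)\to P_Cw$, so the last term tends to $\|Fw-FP_Cw\|$. Thus $\|w-y(w,t)\|/t$ stays bounded, which forces $P_Cw=w$. The last term therefore tends to $0$, contradicting the fixed positive lower bound. □

We now change variables. Set

$$b_n:=\frac{\theta}{1-\theta}(s_n-s_{n-1}),\qquad u_n:=s_n+b_n,\qquad h_n:=\frac{\gamma}{1-\theta}\,\eta_nd_n.$$

The algorithm gives $w_n=s_n+(1-\theta)b_n$ and $s_{n+1}-s_n=(1-\theta)(b_n-h_n)$. Therefore

$$w_n=u_n-\theta b_n,\qquad b_{n+1}=\theta(b_n-h_n),\qquad u_{n+1}=u_n-h_n.\tag{3.3}$$

Our energy is the squared distance from $(u_n,b_n)$ to $(p,0)$ in $H\times H$:

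$$E_n(p):=\|u_n-p\|^2+\|b_n\|^2.$$

**Lemma 3.4** *Let $F$ be pseudomonotone on $C$, let $p\in\mathrm{Sol}(C,F)$, and assume (1.2). There are constants $K>0$ and $c\in(0,1]$ such that, for all $n\ge1$,*

$$\|w_n-y_n\|\le K\|h_n\|,\tag{3.4}$$

$$E_{n+1}(p)\le E_n(p)-c\big(\|h_n\|^2+\|b_n\|^2\big).\tag{3.5}$$

*Proof* By (3.2),

$$\|d_n\|\le(1+\mu)\|w_n-y_n\|,\qquad\langle w_n-y_n,d_n\rangle\ge(1-\mu)\|w_n-y_n\|^2.$$

Hence $\eta_n\ge0$ and $\eta_n\|d_n\|\ge\frac{1-\mu}{1+\mu}\|w_n-y_n\|$. This is (3.4) with $K=\frac{(1-\theta)(1+\mu)}{\gamma(1-\mu)}$.

Pseudomonotonicity and (2.2) give $\langle d_n,y_n-p\rangle\ge\tau_n\langle Fy_n,y_n-p\rangle\ge0$. So $\langle d_n,w_n-p\rangle\ge\langle d_n,w_n-y_n\rangle=\eta_n\|d_n\|^2$, and therefore

$$\langle h_n,w_n-p\rangle\ge\frac{1-\theta}{\gamma}\|h_n\|^2.$$

Using (3.3) and then this inequality, we obtain

$$\begin{aligned}
E_n(p)-E_{n+1}(p)&=2\langle h_n,w_n-p+\theta b_n\rangle-\|h_n\|^2+\|b_n\|^2-\theta^2\|b_n-h_n\|^2\\
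&\ge\Big(\frac{2(1-\theta)}{\gamma}-1-\theta^2\Big)\|h_n\|^2-2\theta(1+\theta)\|h_n\|\|b_n\|+(1-\theta^2)\|b_n\|^2.
\end{aligned}$$

The last line is a quadratic form in $(\|h_n\|,\|b_n\|)$. Its matrix has the diagonal entry $1-\theta^2\in(0,1]$ and the determinant

$$(1+\theta)\Big(\frac{2(1-\theta)^2}{\gamma}-(1-\theta+2\theta^2)\Big),$$

which is positive by (1.2). The matrix is thus positive definite, and (3.5) holds with $c$ equal to its least eigenvalue. □

**Lemma 3.5** *Let $F$ be continuous and satisfy Condition 2. Suppose that $\{z_k\}\subset C$, $z_k\rightharpoonup z$ and*

$$\limsup_{k\to\infty}\langle Fz_k,z_k-x\rangle\le0,\quad\forall x\in C.\tag{3.6}$$

*Then $z\in\mathrm{Sol}(C,F)$.*

*Proof* Since $C$ is weakly closed, $z\in C$. Suppose that $\langle Fz,z-v\rangle>0$ for some $v\in C$. By continuity, for small $t>0$ the point $x=z+t(v-z)\in C$ satisfies $\langle Fx,z-x\rangle>0$. Fix such an $x$.

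We have $\langle Fx,z_k-x\rangle\to\langle Fx,z-x\rangle>0$. As $\{z_k\}$ is bounded, the functions $x'\mapsto\langle Fx',z_k-x'\rangle$ are continuous at $x$ uniformly in $k$. So there are $r>0$ and $k_0$ such that

$$\langle Fx',z_k-x'\rangle\ge0\quad\text{whenever }\|x'-x\|\le r\text{ and }k\ge k_0.$$

Pseudomonotonicity on $H$ turns this into $\langle Fz_k,x'-x\rangle\le\langle Fz_k,z_k-x\rangle$. Taking the supremum over $x'$ gives

$$r\|Fz_k\|\le\langle Fz_k,z_k-x\rangle,\quad k\ge k_0.$$

Now (3.6) yields $Fz_k\to0$, and (3.1) yields $Fz=0$. This contradicts $\langle Fz,z-v\rangle>0$. □

**Theorem 3.6** ([15, Theorem 3.7]) *Under Conditions 1–3 and (1.2), the sequence $\{s_n\}$ of Algorithm 3.1 converges weakly to a point of $\mathrm{Sol}(C,F)$.*

*Proof* By (3.5), $E_n(p)$ converges for every solution $p$, the sequence $\{u_n\}$ is bounded, and $h_n,b_n\to0$. Hence $s_n-u_n\to0$ and $w_n-u_n\to0$, while $w_n-y_n\to0$ by (3.4).

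Put $t_n=\tau_n/l$ and $z_n=y(w_n,t_n)\in C$. By (2.3), $\|w_n-z_n\|\le\|w_n-y_n\|/l\to0$. So $\{z_n\}$ is bounded, and $Fw_n-Fz_n\to0$ by Condition 3. Either $t_n>\rho$, or $t_n$ is a trial stepsize that failed (3.2). Consequently

$$\frac{\|w_n-z_n\|}{t_n}\le\max\Big\{\frac{\|w_n-z_n\|}{\rho},\frac{\|Fw_n-Fz_n\|}{\mu}\Big\}\to0.$$

For each $x\in C$, inequality (2.2) now gives

$$\langle Fz_n,z_n-x\rangle\le\Big(\frac{\|w_n-z_n\|}{t_n}+\|Fw_n-Fz_n\|\Big)\|z_n-x\|\to0.$$

Since $z_n-u_n\to0$, Lemma 3.5 shows that every weak sequential cluster point of $\{u_n\}$ is a solution.

Let $p$ and $q$ be two such points. The sequence

$$E_n(p)-E_n(q)=2\langle u_n,q-p\rangle+\|p\|^2-\|q\|^2$$

converges. Passing to the two subsequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, so $p=q$. Thus the bounded sequence $\{u_n\}$ converges weakly to a solution, and so does $\{s_n\}$. □

## 4 Convergence Rate

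A Lipschitz continuous mapping that is strongly pseudomonotone on $C$ gives a problem (1.1) with exactly one solution [8]. In this case the decrease in (3.5) is at least a fixed fraction of the energy.

**Theorem 4.1** *Let $F$ be $L$-Lipschitz continuous on $H$ and $\kappa$-strongly pseudomonotone on $C$, and let $p$ be the solution of (1.1). If (1.2) holds, then the sequence of Algorithm 3.1 converges $R$-linearly to $p$. More precisely, there is $\sigma\in(0,1)$ such that*

$$\|s_n-p\|^2\le2\sigma^{n-1}E_1(p),\quad n\ge1.$$

*Proof* Every $t\le\mu/L$ passes (3.2), so $\tau_n\ge\tau:=\min\{\rho,l\mu/L\}$. Strong pseudomonotonicity and (2.2) give

$$\kappa\tau\|y_n-p\|^2\le\tau_n\langle Fy_n,y_n-p\rangle\le\langle d_n,y_n-p\rangle\le2\|w_n-y_n\|\|y_n-p\|.$$

Together with (3.4), this shows that $\|w_n-p\|\le M\|h_n\|$, where $M=K\big(1+\frac{2}{\kappa\tau}\big)$. Since $u_n=w_n+\theta b_n$,

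$$E_n(p)\le(M\|h_n\|+\theta\|b_n\|)^2+\|b_n\|^2\le(M^2+2)\big(\|h_n\|^2+\|b_n\|^2\big).$$

By (3.5), $E_{n+1}(p)\le\sigma E_n(p)$ with $\sigma=1-c/(M^2+2)$. Finally, $\|s_n-p\|^2=\|u_n-p-b_n\|^2\le2E_n(p)$. □

**Remark 4.2** The rate theorem [15, Theorem 4.1] is stated under a different restriction. With $\xi=\theta(2-\gamma)/\gamma$ and some $\delta\in(0,1)$, it reads

$$\theta\le\min\Big\{\frac{\xi}{2+\xi},\ \frac{\sqrt{(1+\delta\xi)^2+4\delta\xi}-(1+\delta\xi)}{2},\ (1-\delta)\Big(1-\frac{(1-\xi)(1-\mu)}{2(1+\mu)}\Big)\Big\}.\tag{4.1}$$

The proof there also needs $\xi<1$, because its contraction factor is less than one only in that case.

Theorem 4.1 covers all parameters satisfying (4.1) and $\xi<1$. If $\theta=0$, then $\gamma_*(\theta)=2$. If $\theta>0$, the first bound in (4.1) gives $\theta<1/3$ and $\theta\le\xi/2$, whence $\gamma\le2/3<1\le\gamma_*(\theta)$. The next section shows that (4.1) alone does not guarantee convergence.

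## 5 An Illustration

The following example can be computed by hand, and it is not used in the proofs above.

**Example 5.1** Fix $\theta\in(0,1)$, $l,\mu\in(0,1)$ and $\gamma\in(\gamma_*(\theta),2)$. Let $C=H=\mathbb C$, regarded as the Euclidean plane, and let $Fx=ax$ with $a=\varepsilon+i$ and $\varepsilon\ge0$. Conditions 1–3 hold and $F$ is Lipschitz continuous. If $\varepsilon>0$, then $F$ is also strongly monotone, and hence strongly pseudomonotone.

When $\rho|a|\le\mu$, the first trial stepsize always passes, and

$$s_{n+1}=mw_n,\qquad m=1-\gamma\rho a(1-\rho a)\operatorname{Re}\frac1{1-\rho a}.$$

Thus $s_n=\zeta^n$ is a sequence of iterates whenever $\zeta^2=m\big((1+\theta)\zeta-\theta\big)$.

First take $\varepsilon=0$, so that $m=1-\gamma(i\rho+\rho^2)+O(\rho^3)$. At $\rho=0$ the equation has the simple root $\zeta=1$. For the nearby root $\zeta=1+\omega$, it becomes

$$m-1=(1-\theta)\omega+\theta^2\omega^2+O(|\omega|^3).$$

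With $g=\gamma/(1-\theta)$, we obtain

$$\omega=-ig\rho+\Big(\frac{\theta^2g^2}{1-\theta}-g\Big)\rho^2+O(\rho^3),\qquad|\zeta|^2=1+2g\Big(\frac{\gamma}{\gamma_*(\theta)}-1\Big)\rho^2+O(\rho^3).$$

Fix $\rho\in(0,\mu)$ small enough that $|\zeta|>1$. The roots depend continuously on $\varepsilon$, so a root with $|\zeta|>1$ persists for small $\varepsilon>0$. The iterates $s_n=\zeta^n$ are then unbounded. Hence $\gamma_*(\theta)$ cannot be replaced by a larger bound in Theorem 3.6 or Theorem 4.1. We make no claim about the boundary case $\gamma=\gamma_*(\theta)$.

In particular, take $\theta=9/10$, $\gamma=1/25$ and $\delta=\mu=1/2$. Then $\xi=44.1$ and (4.1) holds, but $\gamma>\gamma_*(\theta)=1/86$. So [15, Theorem 4.1] needs an additional restriction, such as $\xi<1$.

## 6 Conclusions

In the variables $(u_n,b_n)$, the inertial projection and contraction method with parameters satisfying (1.2) is Fejér monotone with respect to $\mathrm{Sol}(C,F)\times\{0\}$. This fact and a fixed-ball argument for cluster points give a short proof of Thong's weak convergence theorem under its original hypotheses. The same estimate gives a linear rate for Lipschitz continuous, strongly pseudomonotone mappings, and the bound on $\gamma$ cannot be increased in either setting.
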